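# Finding Single-Peaked Preferences inside Confidence Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner holds a confidence interval for every entry of a $U\times K$ reward matrix that is single-peaked with respect to an unknown order of the arms. Finding a single-peaked matrix inside the intervals is NP-hard. We ask by what factor the intervals must be *stretched* before this task becomes easy. When the width of an interval depends only on its arm, the answer is exactly $3$: this factor is attainable in $O(UK^2)$ time, and every smaller factor is NP-hard. For general widths the threshold is exactly $1+2\kappa$, where $\kappa\ge1$ measures how much the users differ in which arms are measured more accurately. The previous guarantee, due to Ben-Porat, Keinan and Torkan, was a factor of order $K$, for equal widths only. As a consequence, budgeted matching with preferences at distance $\gamma$ from single-peaked can be learned efficiently with an additional regret of $6\gamma UT$. This improves on $O(\gamma UKT)$ and is optimal up to a constant unless $\mathrm{NP}=\mathrm{RP}$.

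## 1 Introduction

Recommendation systems often rely on structure that their own data violates. Consider a platform whose creators lie on a hidden spectrum, where every user likes a creator less the farther that creator is from her favorite. Such *single-peaked* (SP) preferences make it easy to decide which creators to commission under a budget. However, the platform only sees estimates, which are typically not SP in any order. Their accuracy also varies, since an established creator has been rated far more often than a newcomer.

Ben-Porat, Keinan and Torkan [2] formalized this setting as a bandit problem. Their algorithm for an unknown order replaces the estimates with a nearby SP matrix. The replacement requires equally accurate estimates, and it magnifies their error by a factor of order $K$, the number of arms. Some loss is necessary, because finding an SP matrix inside prescribed intervals is NP-hard.

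In this paper, we ask how much loss is necessary: *by what factor must the confidence intervals be stretched so that an SP matrix inside them can be found efficiently?* We show that the answer depends on neither the number of arms nor the number of users. It is governed by whether the users agree on which arms are accurately measured.

### 1.1 Our Contributions

We call the intervals *$\kappa$-aligned* if a single list ranks the arms from most to least accurate for all users, up to a factor of $\kappa$ (Definition 2). Widths that depend only on the arm are $1$-aligned.

**A stretch of $1+2\kappa$ is necessary.** Every smaller stretch is NP-hard (Theorem 2). For $\kappa=1$, this holds even if all arms but one have the same width.

**A stretch of $1+2\kappa$ is sufficient.** Our algorithm, Pivot-Order, attains this stretch in $O(UK^2)$ time (Theorem 5). It relaxes the order to a tournament and then runs quicksort on the tournament, pivoting on accurate arms first. In particular, it gives a $3$-approximation to the nearest SP matrix in the maximum norm (Corollary 6).

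**The price of misspecification.** If the preferences are within $\gamma$ of an SP matrix, we obtain a regret of $\tilde O(UK^{1/3}T^{2/3})+6\gamma UT$ in polynomial time, without knowing $\gamma$ (Theorem 7). The bound in [2] is $\tilde O(UKT^{2/3})+O(\gamma UKT)$. A term of order $\gamma UT$ is unavoidable for efficient learners (Proposition 8).

**Two boundary cases.** If all widths are equal, the threshold is either $2$ or $3$, and we do not determine which (Proposition 9). For preferences on a circle, a stretch of $5$ suffices for equal widths, but no constant suffices for $1$-aligned widths (Proposition 10).

### 1.2 Related Work

Our work draws on single-peaked preferences, seriation, and algorithms for tournaments.

**Single-peaked preferences.** Exact single-peakedness reduces to the consecutive ones property, which PQ trees recognize [4]. With missing information, both problems become NP-complete [7, 9]. The closest work to ours is the Extract-Order procedure of [2]. It imposes a contiguity constraint only where two consecutive values in a sorted row are far apart. Up to $K$ small differences can therefore accumulate unnoticed. We use every pair of entries whose intervals are disjoint, and keep the same running time.

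**Seriation.** Chepoi and Seston [5] gave a $16$-approximation for fitting a Robinson dissimilarity in the maximum norm. There the matrix is symmetric, its diagonal locates the extremum of every row, and all entries have the same tolerance. Their algorithm solves a special case of partitioning a digraph into two acyclic sets, and the general case of that problem is the source of our reduction. Flammarion, Mao and Rigollet [8] study statistical rates for permuted unimodal matrices in the Frobenius norm.

**Tournaments and pivoting.** Parity constraints on ordered pairs appear in McConnell's certificate for the consecutive ones property [10]. Quicksort on a tournament was used by Ailon, Charikar and Newman [1] for ranking. It was also used by McConnell and de Montgolfier [11] to find an order in which every module is contiguous. Our Lemma 4 is a quantitative form of the latter fact.

## 2 Problem Definition

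This section introduces the problem (Section 2.1), solves it for a known order (Section 2.2), and defines alignment (Section 2.3).

### 2.1 Model

There are $U$ users and $K$ arms. A matrix $Q\in\mathbb R^{U\times K}$ is *SP with respect to* an order $\prec$ of the arms if each row, read in that order, is first non-decreasing and then non-increasing. It is *SP* if such an order exists.

The input consists of rational estimates $P$ and widths $W\ge0$, both $U\times K$ matrices. We write $L=P-W$ and $H=P+W$ for the lower and upper confidence bounds, and
$$\mathrm{Box}(P,W)=\{Q: L\le Q\le H \text{ entrywise}\}.$$

**Definition 1 (Stretch).** An algorithm has *stretch* $\lambda\ge 1$ if, whenever $\mathrm{Box}(P,W)$ contains an SP matrix, it returns an SP matrix in $\mathrm{Box}(P,\lambda W)$ together with its order.

The problem is invariant under shifting and rescaling the rewards, so we do not restrict the entries to $[0,1]$. If the estimates lie in $[0,1]$, clipping the output to that range keeps it SP and moves no entry away from $P$. Running times count arithmetic operations and comparisons.

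### 2.2 Warm Up: A Known Order

For a fixed order, the only obstruction is a valley that the intervals cannot fill. The following is an interval form of the projection step in [2].

**Lemma 1.** *$\mathrm{Box}(P,W)$ contains a matrix that is SP with respect to $\prec$ if and only if*
$$H_{u,j}\ge\min\{L_{u,i},L_{u,l}\}\qquad\text{for all users }u\text{ and arms }i\prec j\prec l. \tag{1}$$
*In that case, such a matrix can be constructed in $O(UK)$ time.*

When all widths equal $\varepsilon$, Inequality (1) says that $P$ is *$2\varepsilon$-approximately single-peaked* ($2\varepsilon$-ASP) in the terminology of [2]. Extract-Order returns a $2K\varepsilon$-ASP order, so together with Lemma 1 it has stretch $K$.

### 2.3 Aligned Widths

**Definition 2 (Alignment).** Let $\kappa\ge1$. The widths are *$\kappa$-aligned* if the arms can be listed so that $W_{u,p}\le\kappa W_{u,k}$ for every user $u$ whenever $p$ is listed before $k$. We call such a list an *accuracy list*.

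The accuracy list is unrelated to the SP order. To illustrate, suppose that all users have tried arm $k$ exactly $N_k$ times, so that $W_{u,k}=\sigma_u/\sqrt{N_k}$ for user-specific constants $\sigma_u$. These widths are $1$-aligned, however unequal the counts are. Every positive $W$ is $\kappa$-aligned for some $\kappa$.

Given $\kappa$, an accuracy list can be found in $O(UK^2)$ time. We require $k$ to precede $p$ whenever $W_{u,p}>\kappa W_{u,k}$ for some $u$, and sort topologically.

## 3 Computational Hardness of Small Stretch

We begin with the lower bound.

**Theorem 2.** *Fix rationals $\kappa\ge1$ and $\eta\in(0,1]$, and let $1\le\lambda<1+\frac{2\kappa}{1+\eta}$. For $\kappa$-aligned widths with values in $\{\eta,1,\kappa\}$, it is NP-hard to distinguish between the following cases:*

- *$\mathrm{Box}(P,W)$ contains an SP matrix;*
- *$\mathrm{Box}(P,\lambda W)$ contains no SP matrix.*

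*Consequently, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has a constant stretch below $1+2\kappa$ on $\kappa$-aligned widths.*

The reduction uses one accurately measured arm $f$. Each user certainly prefers $f$ and some arm $a$ to some arm $c$, so $c$ cannot lie between them. Her other intervals are just wide enough to impose no further restriction. Deciding which arms go on each side of $f$ is then NP-hard. The details appear in Appendix A.

## 4 Offline Algorithm with Optimal Stretch

We now match Theorem 2 in two steps. First, we solve a relaxation that drops the transitivity of the order. Second, we restore transitivity and bound the resulting loss.

### 4.1 Compatible Tournaments

A *tournament* chooses exactly one of $i\to j$ and $j\to i$ for every two distinct arms. Arm $j$ *splits* $\{i,l\}$ if $i\to j\to l$ or $l\to j\to i$. In a transitive tournament, this means that $j$ lies between $i$ and $l$.

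**Definition 3 (Compatibility).** A tournament is *compatible* with $(P,W)$ if $H_{u,j}\ge\min\{L_{u,i},L_{u,l}\}$ for every user $u$ whenever $j$ splits $\{i,l\}$.

In words, all arms that a user certainly prefers to $j$ are on the same side of $j$. This is a system of parity equations with two variables each, so it is easy to solve.

**Lemma 3.** *In $O(UK^2)$ time, one can find a compatible tournament or determine that none exists. If $\mathrm{Box}(P,W)$ contains an SP matrix, a compatible tournament exists.*

### 4.2 The Pivot-Order Algorithm

> **Algorithm 1: Pivot-Order**
>
> **Input:** Estimates $P$, a parameter $\kappa$, and $\kappa$-aligned widths $W$
>
> 1. Find a compatible tournament. If none exists, return **fail**.
> 2. Compute an accuracy list.
> 3. Let $\prec$ be the order $\mathrm{Sort}([K])$.
> 4. Return $\prec$ and the matrix of Lemma 1 for the widths $(1+2\kappa)W$.
>
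> $\mathrm{Sort}(\emptyset)$ is the empty sequence. For $X\neq\emptyset$, let the *pivot* $p$ be the earliest-listed arm of $X$. Then $\mathrm{Sort}(X)$ is the concatenation of $\mathrm{Sort}(\{k\in X:k\to p\})$, $p$, and $\mathrm{Sort}(\{k\in X:p\to k\})$.

The tournament may be far from transitive, and the recursion may have depth $K$. One might therefore expect errors to accumulate along the recursion. The key observation is that they do not: every arm placed between $i$ and $l$ is reached from them by at most three splits. For $i\preceq l$, let $m(i,l)$ be the earliest-listed arm in $\{k:i\preceq k\preceq l\}$.

**Lemma 4.** *Let $\prec$ be the output of Sort for any tournament and any list. Let $i\prec j\prec l$ and $p=m(i,l)$. If $j=p$, then $j$ splits $\{i,l\}$. If $j\prec p$, then for $q=m(i,j)$:*

*(a) $p=l$, or $p$ splits $\{i,l\}$;*

*(b) $q=i$, or $q$ splits $\{i,p\}$;*

*(c) $j=q$, or $j$ splits $\{q,p\}$.*

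*If $p\prec j$, the mirror statement holds with $q=m(j,l)$.*

Passing through $p$ and $q$ costs one full confidence interval each. Because accurate arms are chosen as pivots first, these two intervals can be charged to the widths of $i$, $j$ and $l$. This yields our main result.

**Theorem 5.** *Pivot-Order runs in $O(UK^2)$ time. Whenever a compatible tournament exists, it returns an SP matrix in $\mathrm{Box}(P,(1+2\kappa)W)$. In particular, it has stretch $1+2\kappa$.*

For equal widths $\varepsilon$, the returned order is $6\varepsilon$-ASP, compared with $2K\varepsilon$-ASP for Extract-Order. Moreover, $\varepsilon$ need not be known. Let $\mathrm{dist}(P)=\min_{Q\text{ is SP}}\|P-Q\|_\infty$, where $\|\cdot\|_\infty$ is the largest absolute entry.

**Corollary 6.** *Given any matrix $P$, one can find an SP matrix $Q$ with $\|P-Q\|_\infty\le3\,\mathrm{dist}(P)$, together with its order, in $O(UK^2\log(UK))$ time.*

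## 5 Online Algorithm for Nearly Single-Peaked Instances

We now apply these tools to the bandit model of [2]. Each arm has an integer cost of at most $B$. In each of $T\ge\max\{U,K,2\}$ rounds, the learner chooses a matching $\pi:[U]\to[K]$ whose image has total cost at most $B$. It then observes, for each user $u$, an independent reward in $[0,1]$ with mean $\Theta_{u,\pi(u)}$. The value of a matching is $V(\pi;\Theta)=\sum_u\Theta_{u,\pi(u)}$. The regret $R_T$ is the expected cumulative loss against the best feasible matching.

We use one result of [2]: given an SP matrix and its order, their SP-Matching algorithm finds an optimal feasible matching in $O(K^2(U+B))$ time. We do not assume that $\Theta$ is SP, and we write $\gamma=\mathrm{dist}(\Theta)$. Algorithm 2 follows their explore-then-commit scheme with a different projection step.

> **Algorithm 2: Explore-Pivot-Commit (EPC)**
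>
> 1. For each arm $k$, match all users to $k$ for $N=\lceil (T/K)^{2/3}(\ln T)^{1/3}\rceil$ rounds. Let $\bar\Theta$ be the matrix of empirical means.
> 2. Apply Corollary 6 to $\bar\Theta$, and clip the result to $[0,1]$ to obtain $Q$.
> 3. Play SP-Matching$(Q)$ in all remaining rounds.

**Theorem 7.** *Without knowing $\gamma$, EPC achieves*
$$R_T\le O\!\left(U(K\ln T)^{1/3}T^{2/3}\right)+6\gamma UT .$$
*Computing the committed matching takes $O(UK^2\log(UK)+K^2B)$ time.*

The term $O(\gamma UKT)$ of [2] gives no guarantee once $\gamma$ is of order $1/K$. Theorem 7 remains informative for a small constant $\gamma$, regardless of the number of arms. Its dependence on $\gamma$ is the best possible for efficient learners.

**Proposition 8.** *Fix a rational $\gamma\in(0,\frac12]$ and $\xi>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no learner running in $\mathrm{poly}(U,K,B,T)$ time satisfies $R_T\le\frac13\gamma UT+\mathrm{poly}(U,K,B)\,T^{1-\xi}$ on all instances with $\mathrm{dist}(\Theta)\le\gamma$.*

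## 6 Extensions

We examine a special case of our model and a generalization of it. The proofs appear in Appendix D.

### 6.1 Equal Widths

Taking $\kappa=\eta=1$ in Theorem 2 shows that a stretch below $2$ is NP-hard even when all widths are equal. Theorem 5 gives a stretch of $3$. The threshold cannot lie strictly between these values, and compatibility alone cannot lower the upper bound.

**Proposition 9.** *Suppose that all widths are equal.*

*(a) If some constant stretch below $3$ is attainable in polynomial time, then so is stretch $2$.*

*(b) There is an input with $35$ arms that has a compatible tournament, although $\mathrm{Box}(P,\lambda W)$ contains no SP matrix for any $\lambda<3$.*

### 6.2 Preferences on a Circle

Following Peters and Lackner [12], a matrix is *SP on a circle* if the arms have a cyclic order in which every set $\{k:Q_{u,k}\ge t\}$ is an arc. Stretch is defined as before. Here alignment no longer helps.

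**Proposition 10.** *Consider matrices that are SP on a circle.*

*(a) For equal widths, stretch $5$ is attainable in polynomial time.*

*(b) For widths that depend only on the arm, every constant stretch is NP-hard.*

## 7 Discussion

We determined the accuracy that an efficient algorithm must give up in order to make its estimates single-peaked. For $\kappa$-aligned confidence intervals, the loss is exactly a factor of $1+2\kappa$. This has an implication for data collection. Sampling some arms far more often than others keeps the loss at $3$, whereas sampling different arms for different users can make it arbitrarily large.

Several questions remain. The first is whether the threshold for equal widths is $2$ or $3$. The second is whether a constant stretch is possible for preferences that are single-peaked on an unknown tree. Finally, Theorem 7 settles the order of the misspecification term, but we make no optimality claim for its $T^{2/3}$ term.

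## References

1. N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: ranking and clustering. *Journal of the ACM*, 55(5), 2008.
2. O. Ben-Porat, G. Keinan, and R. Torkan. Bandits with single-peaked preferences and limited resources. arXiv:2510.09425, 2025.
3. D. Bokal, G. Fijavž, M. Juvan, P. M. Kayll, and B. Mohar. The circular chromatic number of a digraph. *Journal of Graph Theory*, 46(3), 2004.
4. K. S. Booth and G. S. Lueker. Testing for the consecutive ones property, interval graphs, and graph planarity using PQ-tree algorithms. *Journal of Computer and System Sciences*, 13(3), 1976.
5. V. Chepoi and M. Seston. An approximation algorithm for $l_\infty$-fitting Robinson structures to distances. *STACS*, 2009. arXiv:0902.1261.
6. U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4), 1998.
7. Z. Fitzsimmons and M. Lackner. Incomplete preferences in single-peaked electorates. *Journal of Artificial Intelligence Research*, 67, 2020.
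8. N. Flammarion, C. Mao, and P. Rigollet. Optimal rates of statistical seriation. *Bernoulli*, 25(1), 2019.
9. M. C. Golumbic and A. Wassermann. Complexity and algorithms for graph and hypergraph sandwich problems. *Graphs and Combinatorics*, 14, 1998.
10. R. M. McConnell. A certifying algorithm for the consecutive-ones property. *SODA*, 2004.
11. R. M. McConnell and F. de Montgolfier. Linear-time modular decomposition of directed graphs. *Discrete Applied Mathematics*, 145(2), 2005.
12. D. Peters and M. Lackner. Preferences single-peaked on a circle. *Journal of Artificial Intelligence Research*, 68, 2020.

## A Deferred Proofs from Sections 2 and 3

Whenever a user is fixed, we omit her index.

**Proof of Lemma 1.** A unimodal row satisfies $Q_j\ge\min\{Q_i,Q_l\}$ for $i\prec j\prec l$. If also $L\le Q\le H$, then Inequality (1) follows.

Conversely, assume (1), and define each row by
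$$Q_j=\min\Big\{\max_{i\preceq j}L_i,\ \max_{l\succeq j}L_l\Big\}.$$
This is the minimum of a non-decreasing sequence and a non-increasing one, so it is unimodal. Clearly $Q_j\ge L_j$. If either maximum is attained at $j$, then $Q_j=L_j\le H_j$. Otherwise, $Q_j\le H_j$ by (1). Two passes over the row compute it. ∎

**Proof of Theorem 2.** It is NP-complete to decide whether the vertices of a loopless digraph can be partitioned into two sets that each induce an acyclic subgraph [3]. We reduce from this problem.

*Reduction.* Given a digraph with vertex set $X$, take $X\cup\{f\}$ as the set of arms. For each directed edge from $c$ to $a$, create a user with the following row.

| Arm | $P$ | $W$ | $L$ | $H$ |
|---|---|---|---|---|
| $a$ | $2+4\kappa$ | $1$ | $1+4\kappa$ | $3+4\kappa$ |
| $f$ | $1+2\kappa+\eta$ | $\eta$ | $1+2\kappa$ | $1+2\kappa+2\eta$ |
| $c$ | $0$ | $1$ | $-1$ | $1$ |
| any other | $1+\kappa$ | $\kappa$ | $1$ | $1+2\kappa$ |

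Any list that starts with $f$ shows that $W$ is $\kappa$-aligned.

*Completeness.* In this row, every arm other than $c$ has $H\ge1+2\kappa$, and only $a$ has $L>1+2\kappa$. Also, only $a$ and $f$ have $L>H_c$. Hence the row violates (1) exactly when $c$ lies between $a$ and $f$.

Suppose that $X_1,X_2$ is a partition into acyclic sets. Place $X_1$ to the left of $f$ and $X_2$ to its right. Order each side topologically, so that the tail of every edge within that side is farther from $f$ than its head. Then no tail $c$ lies between its head $a$ and $f$, whether $a$ and $c$ are on the same side or on opposite sides. By Lemma 1, $\mathrm{Box}(P,W)$ contains an SP matrix.

*Soundness.* Let $Q\in\mathrm{Box}(P,\lambda W)$ be SP with respect to $\prec$. The assumption on $\lambda$ reads $\lambda(1+\eta)<1+2\kappa+\eta$, and it implies $\lambda<1+2\kappa$. In the row of the edge $(c,a)$, we therefore have
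$$Q_c\le\lambda,\qquad Q_f\ge1+2\kappa+\eta-\lambda\eta>\lambda,\qquad Q_a\ge2+4\kappa-\lambda>\lambda .$$
Thus $c$ does not lie between $a$ and $f$.

If a directed cycle lay entirely on one side of $f$, its vertex nearest to $f$ would lie between its successor on the cycle and $f$. Hence both sides of $f$ are acyclic.

*Conclusion.* Given $\lambda<1+2\kappa$, choose $\eta$ small enough for the reduction to apply. Running an algorithm of stretch $\lambda$ for its polynomial time bound and checking its output distinguishes the two cases. ∎

## B Deferred Proofs from Section 4

**Proof of Lemma 3.** For distinct arms, let $x_{ij}\in\{0,1\}$ indicate that $i\to j$. Tournaments are exactly the solutions of $x_{ij}\ne x_{ji}$. Let $A_{u,j}=\{i:L_{u,i}>H_{u,j}\}$, and note that $j\notin A_{u,j}$. Arm $j$ splits $\{i,l\}$ if and only if $x_{ij}\ne x_{lj}$. Compatibility is therefore equivalent to
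$$x_{ij}=x_{lj}\qquad\text{for all }u,j\text{ and all }i,l\in A_{u,j}.$$

It suffices to link each element of $A_{u,j}$ to one representative, which gives $O(UK^2)$ equalities and disequalities in total. We solve them in linear time by fixing one variable in each connected component, propagating, and checking for a conflict.

If the box contains an SP matrix, then its order is a compatible tournament by Lemma 1. ∎

**Proof of Lemma 4.** Let $I$ be a nonempty interval of $\prec$, and let $m$ be its earliest-listed arm. A pivot outside $I$ cannot separate two arms of $I$, because it would then be placed between them. Hence $I$ stays within a single recursive call until a pivot is chosen from $I$. That pivot is the earliest-listed arm of its call, so it equals $m$. Consequently, for every $k\in I$,
$$k\prec m\ \Rightarrow\ k\to m,\qquad\qquad m\prec k\ \Rightarrow\ m\to k. \tag{2}$$

Applying (2) to the interval from $i$ to $l$ proves the case $j=p$. Now suppose that $j\prec p$, so that $i\preceq q\preceq j\prec p\preceq l$.

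- For the interval from $i$ to $l$, (2) gives $i\to p$, $q\to p$ and $j\to p$. It also gives $p\to l$ unless $p=l$.
- For the interval from $i$ to $j$, (2) gives $i\to q$ unless $q=i$, and $q\to j$ unless $q=j$.

These relations prove (a), (b) and (c). The case $p\prec j$ is symmetric. ∎

**Proof of Theorem 5.** Fix a user and arms $i\prec j\prec l$, and let
$$\mu=\min\{L_i-2\kappa W_i,\ L_l-2\kappa W_l\}.$$
Inequality (1) for the widths $(1+2\kappa)W$ is precisely $H_j\ge\mu-2\kappa W_j$. By Lemma 1, it suffices to prove this inequality.

Let $p=m(i,l)$. If $j=p$, then compatibility gives $H_j\ge\min\{L_i,L_l\}\ge\mu$. Otherwise, assume by symmetry that $j\prec p$, and let $q=m(i,j)$. Arm $p$ is listed no later than $i$ and $l$, and arm $q$ is listed no later than $j$. Since $\kappa\ge1$,
$$W_p\le\kappa\min\{W_i,W_l\},\qquad W_q\le\kappa W_j .$$

We now combine compatibility with the three parts of Lemma 4. When the two arms in a part coincide, the corresponding bound follows from $H\ge L$ instead.

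1. By (a), $H_p\ge\min\{L_i,L_l\}$. Hence $L_p=H_p-2W_p\ge\mu$.
2. By (b), $H_q\ge\min\{L_i,L_p\}\ge\mu$. Hence $L_q=H_q-2W_q\ge\mu-2\kappa W_j$.
3. By (c), $H_j\ge\min\{L_q,L_p\}\ge\mu-2\kappa W_j$, as required.

Lines 1 and 2 of the algorithm take $O(UK^2)$ time, Line 3 takes $O(K^2)$ time, and Line 4 takes $O(UK)$ time. The stretch guarantee now follows from Lemma 3. ∎

**Proof of Corollary 6.** By Lemma 1, $\mathrm{dist}(P)$ is one of the $O(UK^2)$ numbers $|P_{u,i}-P_{u,j}|/2$, which include $0$. A tournament that is compatible for a common width $\varepsilon$ stays compatible when $\varepsilon$ increases. Binary search therefore finds the smallest of these numbers, $\hat\varepsilon$, for which a compatible tournament exists.

Lemma 3 gives $\hat\varepsilon\le\mathrm{dist}(P)$. Theorem 5 with $\kappa=1$ then returns an SP matrix within $3\hat\varepsilon$ of $P$. ∎

## C Deferred Proofs from Section 5

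**Proof of Theorem 7.** Exploration contributes at most $UKN$ to the regret, including when it exhausts the horizon. Let $\varepsilon=\sqrt{2\ln T/N}$. By Hoeffding's inequality and a union bound, $\|\bar\Theta-\Theta\|_\infty\le\varepsilon$ except with probability $2UK/T^4$. The exceptional event contributes at most $2$ to the regret.

Outside this event, $\mathrm{dist}(\bar\Theta)\le\gamma+\varepsilon$, so Corollary 6 gives
$$\|Q-\Theta\|_\infty\le3(\gamma+\varepsilon)+\varepsilon=3\gamma+4\varepsilon .$$
The values of any matching under $Q$ and under $\Theta$ thus differ by at most $U(3\gamma+4\varepsilon)$. A matching that is optimal for $Q$ loses at most twice this amount per round. Therefore,
$$R_T\le UKN+8UT\varepsilon+6\gamma UT+2 .$$
Since $K\le T$, our choice of $N$ makes both $KN$ and $T\varepsilon$ at most $O((K\ln T)^{1/3}T^{2/3})$. The running time is that of Corollary 6 and one call to SP-Matching. ∎

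**Proof of Proposition 8.** Feige [6] showed that, for every $\zeta>0$, it is NP-hard to distinguish between the following cases for a given set system and integer $B$:

- some $B$ sets cover all elements;
- no $B$ sets cover more than a $1-1/e+\zeta$ fraction of the elements.

We choose $\zeta$ so that this fraction is $2/3$.

As in [2], let the users be the elements and the arms be the sets, with unit costs. Give user $u$ the deterministic reward $2\gamma$ from arm $k$ if $k$ covers $u$, and $0$ otherwise. This matrix is within $\gamma$ of a constant matrix, which is SP.

Suppose that a learner as in the statement exists. Run it for a polynomially large $T$ such that its regret bound is at most $\gamma UT/2$. Accept if it ever plays a matching that covers more than $2U/3$ users. In the second case, this never happens.

In the first case, rejection implies a cumulative loss of at least $2\gamma UT/3$. The loss is non-negative, so by Markov's inequality we reject with probability at most $3/4$. Repeating the test gives $\mathrm{NP}=\mathrm{RP}$. ∎

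## D Deferred Proofs from Section 6

**Proof of Proposition 9.** If the common width is $0$, Theorem 5 solves the problem exactly. Otherwise, rescale it to $1$.

Both parts use the following construction. Given distinct arms $a,b,c$ and a set $M\supseteq\{a,b\}$ with $c\notin M$, let $\mathrm{row}(c;a,b;M)$ equal $6$ on $\{a,b\}$, $4$ on the rest of $M$, $0$ on $c$, and $2$ elsewhere. A tournament is compatible with this row if and only if
$$\text{every arm that splits }\{a,b\}\text{ is in }M,\quad\text{and}\quad c\text{ splits no pair from }M. \tag{3}$$
Moreover, any unimodal row at distance less than $3$ from it has $c$ outside the interval between $a$ and $b$.

*Part (a).* Suppose that $\mathrm{Box}(P,W)$ contains a matrix that is SP with respect to $\prec^\star$. For each user $u$ and distinct arms $a,b,c$ with $\min\{P_{u,a},P_{u,b}\}-P_{u,c}>4$, create $\mathrm{row}(c;a,b;M)$, where
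$$M=\{k:P_{u,k}\ge\min\{P_{u,a},P_{u,b}\}-2\}.$$
By (1), every arm between $a$ and $b$ in $\prec^\star$ belongs to $M$. Every $k\in M$ has $P_{u,k}>P_{u,c}+2$, so $c$ is not between two arms of $M$. Thus $\prec^\star$ satisfies (3), and the box of the new rows contains an SP matrix by Lemma 1.

An algorithm of stretch below $3$, applied to the new rows, returns an order in which no such $c$ lies between its $a$ and $b$. This order satisfies (1) for $P$ with width $2$, and Lemma 1 supplies the matrix.

*Part (b).* For $t\in\mathbb Z_5$, create a layer $X_t=C_t\cup\{z_t\}\cup D_t$, where $C_t=\{c_t^s:s\in\mathbb Z_3\}$ and $D_t=\{d_t^s:s\in\mathbb Z_3\}$. Define a tournament as follows, where an arrow between sets applies to all pairs.

- Within a layer, $C_t\to z_t\to D_t$ and $C_t\to D_t$. Also $c_t^s\to c_t^{s+1}$ and $d_t^s\to d_t^{s+1}$.
- Between layers, $X_t\to X_{t+1}\cup X_{t+2}$, except that $c_{t+1}^s\to d_t^{s+1}$.

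For all $t$ and $s$, create the following rows.

1. For each $z\in\{z_{t-1},z_{t+2}\}$, create $\mathrm{row}(z;z_t,d_t^s;M)$ and $\mathrm{row}(z;z_{t+1},c_{t+1}^s;M)$, with $M=X_t\cup X_{t+1}$.
2. Create $\mathrm{row}(c_{t+1}^{s-1};d_t^s,c_{t+1}^s;M)$, with $M=\{d_t^s,c_{t+1}^s\}\cup X_{t+3}$.

We verify (3). In a row of the first type, the pair lies in one layer, and all exceptional arrows that touch it stay within $M$. Hence no arm outside $M$ splits it. In addition, $z_{t-1}\to M\to z_{t+2}$.

In a row of the second type, the arms of $X_{t-1}\cup C_t\cup\{z_t,d_t^{s-1},c_{t+1}^{s-1}\}$ point to both arms of the pair. Both arms of the pair point to $X_{t+2}\cup D_{t+1}\cup\{z_{t+1},d_t^{s+1},c_{t+1}^{s+1}\}$. These two sets contain all arms outside $M$, and $c_{t+1}^{s-1}\to M$. The tournament is therefore compatible.

Now suppose that $\mathrm{Box}(P,\lambda W)$ contains an SP matrix for some $\lambda<3$, and consider its order. Assume that some $z\in\{z_{t-1},z_{t+2}\}$ lies between $z_t$ and $z_{t+1}$. The rows of the first type place $D_t$ on one side of $z$ and $C_{t+1}$ on the other. Let $c_{t+1}^{s-1}$ be the arm of $C_{t+1}$ nearest to $z$. It lies between $d_t^s$ and $c_{t+1}^s$, which contradicts a row of the second type.

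Hence, for every $t$, the middle arm among $z_t,z_{t+1},z_{t+2}$ is $z_{t+1}$. This fails when $z_{t+1}$ is the leftmost of $z_0,\dots,z_4$. ∎

**Proof of Proposition 10.** *Part (a).* Let the common width be $\varepsilon$, and fix an arm $z$. Using the variables from the proof of Lemma 3, we look for a tournament in which $z\to k$ for all $k\ne z$, and
$$x_{ac}+x_{bc}+x_{ad}+x_{bd}\equiv0\pmod 2 \tag{4}$$
whenever $a,b,c,d$ are distinct and some user has $\min\{P_a,P_b\}>\max\{P_c,P_d\}+2\varepsilon$.

Equation (4) says that $c$ splits $\{a,b\}$ if and only if $d$ does, and it is unchanged when the two pairs are exchanged. For a linear order, it says that the pairs do not alternate. The promised cyclic order, read starting from $z$, is therefore a solution. We find some solution by Gaussian elimination over $\mathbb F_2$, and run Sort with $z$ listed first. The output order starts with $z$.

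We claim that if $\{a,b\}$ and $\{c,d\}$ alternate in the output, then every user has
$$\min\{P_a,P_b\}\le\max\{P_c,P_d\}+10\varepsilon .$$
Suppose not. Let $k_1\prec\dots\prec k_4$ be these four arms, let $m_t=m(k_t,k_{t+1})$, and set $Z=\{z,k_1,\dots,k_4,m_1,m_2,m_3\}$.

The set $Z$ is closed under $m(\cdot,\cdot)$. Indeed, $m(z,k)=z$ for every $k$. Any other interval between two distinct arms of $Z$ is a union of intervals from $k_t$ to $m_t$ or from $m_t$ to $k_{t+1}$, and the earliest-listed arm of each such piece is $m_t$.

At most four arms of $Z$ have values strictly between $\max\{P_c,P_d\}$ and $\min\{P_a,P_b\}$. Hence a gap larger than $2\varepsilon$ divides $Z$ into a high part containing $a,b$ and a low part containing $c,d$. Let $S$ be the part that does not contain $z$. Since $z$ splits no pair, (4) implies that no arm of $Z\setminus S$ splits a pair from $S$.

Now let $j\in Z$ lie between two arms of $S$. The arms $p$ and $q$ of Lemma 4 belong to $Z$, so that lemma shows successively that $p$, $q$ and $j$ belong to $S$. This contradicts the alternation and proves the claim.

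Finally, close the output into a circle. For each user, read the circle starting from an arm $d$ that minimizes her row. For $i,j,l$ in this order, we have $\min\{P_i,P_l\}\le P_j+10\varepsilon$. This is immediate if $i=d$, and otherwise it is the claim for $\{i,l\}$ and $\{j,d\}$. Lemma 1 now gives a unimodal row within $5\varepsilon$ of her estimates, and its upper level sets are arcs.

*Part (b).* Fix a rational $\lambda\ge1$ and a digraph on $X$, as in the proof of Theorem 2. The arms are $X\cup\{f,g\}$. The widths are $1$ on $X$ and $1/(2\lambda)$ on $f$ and $g$. For each edge $(c,a)$, create a row with
$$P_a=2\lambda,\qquad P_f=1,\qquad P_g=-1,\qquad P_c=-2\lambda,$$
and with all other entries equal to $0$.

Given a partition into two acyclic sets, take the order from the proof of Theorem 2, append $g$, and close the circle. In the row of $(c,a)$, change each zero entry to $1$ if it lies between $a$ and $f$ in the linear order, and to $-1$ otherwise. The result lies in $\mathrm{Box}(P,W)$. Its nontrivial upper level sets are $\{a\}$, the interval from $a$ to $f$, and the complement of $\{c\}$. All of them are arcs.

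Conversely, in any matrix from $\mathrm{Box}(P,\lambda W)$, this row is positive at $a$ and $f$ and negative at $c$ and $g$. If the matrix is SP on a circle, cutting the circle at $g$ gives an order in which $c$ is not between $a$ and $f$. As in the proof of Theorem 2, both sides of $f$ are then acyclic. ∎
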